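# Comparison of upper and lower triangular preconditioners for the Gauss–Seidel method

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2008, Liu, Chen and Cai proposed the subdiagonal preconditioner $I+K_\beta$ as a counterpart of the superdiagonal preconditioner $I+S_\alpha$ of Kohno et al., and obtained parallel convergence theorems for the two. We ask which one gives the faster Gauss–Seidel method. For $0\le\beta_i\le\alpha_i\le1$ we prove that $I+S_\alpha$ is at least as fast on every M-matrix with unit diagonal, and in the worst case over every equimodular class of H-matrices. This follows from a characterization of all pairs of upper and lower triangular elimination preconditioners, with weights in $[0,1]$, for which the upper one is at least as good at every iteration on all M-matrices. Apart from a single corner entry, the bidiagonal pair is the only pair with transposed weights whose spectral radii are always ordered. For tridiagonal matrices and unit parameters, the spectral radius for $I+S_\alpha$ is exactly the square of that for $I+K_\beta$. The comparison can fail for every constant parameter larger than one.

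**Keywords:** M-matrix; H-matrix; Preconditioner; Gauss–Seidel method; Comparison theorem

## 1. Introduction

Let
$$Ax=f \tag{1}$$
be a nonsingular linear system of order $n$ whose matrix has unit diagonal. Given a nonsingular $P$, write $PA=M-N$, where $M$ is the lower triangular part of $PA$, diagonal included. If $M$ is nonsingular, the preconditioned Gauss–Seidel method is
$$x^{k+1}=M^{-1}Nx^k+M^{-1}Pf,\qquad k=0,1,2,\ldots. \tag{2}$$

In 1997, Kohno et al. [1] added parameters to a method of Gunawardena et al. [2] and took $P=I+S_\alpha$. Liu, Chen and Cai [3] later considered $P=I+K_\beta$. The only possibly nonzero entries of $S_\alpha$ and $K_\beta$ are
$$(S_\alpha)_{i,i+1}=-\alpha_ia_{i,i+1},\qquad (K_\beta)_{i+1,i}=-\beta_ia_{i+1,i},\qquad i=1,\ldots,n-1.$$
The two convergence theorems for H-matrices in [3] are mirror images of each other, and give no reason to prefer either preconditioner.

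Preconditioners that eliminate selected entries of $A$ have been studied by Milaszewicz [4], by Li and Sun [5] and by many others (see, e.g., [6–8]). General weights are treated in [9,10]. The comparison theorems that we know in this literature set a method against the unpreconditioned one or against one with larger weights, or they assume inequalities between entries of $A$. They do not decide between $S_\alpha$ and $K_\beta$, which are built from disjoint sets of entries.

Two other papers are closer to ours. Nabben and Szyld [11] compared the multiplicative Schwarz method with its restricted version for M-matrices. When all parameters equal one, our two methods can be read as such a pair on the overlapping sets $\{i,i+1\}$, so we do not claim the non-strict spectral inequality as new in that special case. Gemignani and Poloni [12, Section 6] compared the forward and backward Gauss–Seidel methods for Hessenberg M-matrices by counting the steps of walks. We take that idea from them and extend it to preconditioned methods.

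In this paper we prove that $I+K_\beta$ never beats $I+S_\alpha$ on an M-matrix when $0\le\beta_i\le\alpha_i\le1$, however large the subdiagonal is compared with the superdiagonal. We also prove a converse. Among lower triangular elimination preconditioners with weights in $[0,1]$, the matrices $I+K_\beta$ are the only ones that an upper triangular one can match at every iteration on all M-matrices. We then treat H-matrices, strict inequality, the corresponding classification for spectral radii, tridiagonal matrices and parameters larger than one.

## 2. Preliminaries

Write $A=I-B=I-L-U$, where $B=(b_{ij})$ has zero diagonal and $L$, $U$ are its strictly lower and upper triangular parts. Inequalities and absolute values are taken entrywise, and $\rho$ denotes the spectral radius.

A *weight matrix* is a matrix $W=(w_{ij})$ with zero diagonal and entries in $[0,1]$. Put $Q_W=(w_{ij}b_{ij})$ and $P_W=I+Q_W$. Then
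$$P_WA=I-J_W,\qquad J_W=(B-Q_W)+Q_WB. \tag{3}$$
Let $N_W$ be the strictly upper triangular part of $J_W$, and set
$$E_W=J_W-N_W,\qquad M_W=I-E_W,\qquad T_W=M_W^{-1}N_W.$$
Thus $T_W=T_W(A)$ is the iteration matrix of (2) for $P=P_W$. For $P=I+S_\alpha$ and $P=I+K_\beta$, with any real parameters, we denote the iteration matrices by $T^S_\alpha$ and $T^K_\beta$. A scalar subscript means that all parameters have that value.

The splitting of $(I+K_\beta)A$ printed in [3] is $(I+K_\beta)(I-L)-(I+K_\beta)U$. It leaves the diagonal of $K_\beta U$ in the second term, and its iteration matrix is $(I-L)^{-1}U=T^K_0$ for every $\beta$. We use the splitting in (2), so the version of [3] is included as the case $\beta=0$.

**Definition 2.1** ([13]). The matrix $A=I-B$ is an *M-matrix* if $B\ge0$ and $\rho(B)<1$. It is an *H-matrix* if its comparison matrix $\langle A\rangle=I-|B|$ is an M-matrix. We write $\mathcal M_n$ for the set of M-matrices of order $n$ with unit diagonal, and $\Omega(A)=\{I-C:\ C\in\mathbb C^{n\times n},\ |C|=|B|\}$.

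**Lemma 2.1** ([13]). *Let $Y\ge0$ be square. Then $\rho(Y)$ is an eigenvalue of $Y$, and $\rho(Y)<1$ if and only if $(I-Y)u>0$ for some $u>0$. If $|X|\le Y$, then $\rho(X)\le\rho(Y)$. If $0\le X\le Y$, $X\ne Y$ and $Y$ is irreducible, then $\rho(X)<\rho(Y)$.*

A *walk* is a sequence $\gamma=(i_0,\ldots,i_m)$ of indices, $m\ge0$, in which consecutive terms differ. Put $b(\gamma)=b_{i_0i_1}\cdots b_{i_{m-1}i_m}$. A step $i\to j$ *rises* if $j>i$ and *falls* if $j<i$.

**Definition 2.2.** Mark the steps of $\gamma$ independently, a step $i\to j$ with probability $w_{ij}$. The *$W$-cutting* divides $\gamma$ into blocks from left to right. Call the first step not yet used *leading*.

- An unmarked leading step forms a block by itself.
- A marked leading step forms a block with the next step, whatever the mark of the latter. If there is no next step, it is discarded.

The random variable $\nu_W(\gamma)$ is the number of blocks whose last index exceeds their first.

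**Lemma 2.2.** *Let $A\in\mathcal M_n$ and let $W$ be a weight matrix. Then $T_W$ exists, $T_W\ge0$, $\rho(T_W)<1$, and for $k\ge0$,*
$$(T_W^kA^{-1})_{ij}=\sum_{\gamma\text{ from }i\text{ to }j}b(\gamma)\Pr[\nu_W(\gamma)\ge k]. \tag{4}$$
*Moreover, for $z>0$,*
$$\sum_\gamma b(\gamma)\,\mathbb E\,z^{\nu_W(\gamma)}<\infty\iff z\rho(T_W)<1. \tag{5}$$

**Proof.** We omit the subscript $W$. Choose $u>0$ with $Au>0$. Then $(I-J)u=PAu>0$ and $J\ge0$, so $\rho(E)\le\rho(J)<1$. Hence $M^{-1}=\sum_mE^m\ge I$ and
$$A^{-1}=\sum_{m\ge0}\big((B-Q)+QB\big)^m(I+Q).$$
Expand the $(i,j)$ entry. An entry of $B-Q$ gives a one-step block, a term of $QB$ gives a two-step block, and an entry of the final $Q$ gives a discarded step. The terms therefore correspond to the walks from $i$ to $j$ together with their cuttings. Each term equals $b(\gamma)$ times the probability of the cutting.

A block contributes to $N$ if its last index exceeds its first, and to $E$ otherwise. The terms with at least $k$ factors from $N$ sum to $(M^{-1}N)^k(I-J)^{-1}P=T^kA^{-1}$, which is (4). Those with exactly $k$ such factors sum to $T^kM^{-1}P$. So the series in (5) is the sum of the entries of $\sum_kz^kT^kM^{-1}P$. Since $M^{-1}P\ge I$, this proves (5). Taking $z=1$ gives $\rho(T)<1$. □

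To compute $\nu_W$, say that a two-step block $(i,j,l)$ *saves* if
$$\big(i<j\ \text{ and }\ (l>j\text{ or }l\le i)\big)\qquad\text{or}\qquad j<l\le i. \tag{6}$$
A discarded step saves if it rises. A saving block or step contributes to $\nu_W$ one less than its number of rising steps, and any other contributes exactly that number. Hence
$$\nu_W(\gamma)=\#\{\text{rising steps}\}-\#\{\text{savings}\}. \tag{7}$$
We shall also use the fact that *a step following an unmarked step is always leading*.

Finally, put
$$\Delta_W(z)=\det(M_W-zN_W),\qquad g_s=g_s(z)=s+(1-s)z.$$

**Lemma 2.3.** *Let $A\in\mathcal M_n$ and let $W$, $V$ be triangular weight matrices. If $\rho(T_W)=0$, then $\Delta_W$ is a positive constant. Otherwise $\Delta_W$ is positive on $[0,1/\rho(T_W))$ and vanishes at $1/\rho(T_W)$. If $\Delta_W(z)<\Delta_V(z)$ for all $z>1$, then $\rho(T_W)>\rho(T_V)$.*

**Proof.** We have $\Delta_W(z)=\det M_W\det(I-zT_W)$ and $\det M_W>0$, so the first two assertions follow from Lemma 2.1. For the last, if $\rho(T_V)>0$, then $\Delta_W(1/\rho(T_V))<0$ and the claim follows. If $\rho(T_V)=0$, then $\Delta_V$ is the constant $\Delta_V(1)=\det A=\Delta_W(1)$. Thus $\Delta_W$ is not constant, and $\rho(T_W)>0$. □

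## 3. Comparison results

Throughout this section, $W$ is a strictly upper triangular weight matrix and $V$ is a strictly lower triangular one.

**Theorem 3.1.** *The following statements are equivalent.*

(a) *$v_{ji}=0$ whenever $j\ge i+2$, and $v_{i+1,i}\le w_{i,i+1}$ for all $i$.*

(b) *$T_W^kA^{-1}\le T_V^kA^{-1}$ for all $A\in\mathcal M_n$ and all $k\ge1$.*

(c) *$T_WA^{-1}\le T_VA^{-1}$ for all $A\in\mathcal M_n$.*

*They imply $\rho(T_W)\le\rho(T_V)$ for all $A\in\mathcal M_n$. In particular,*
$$\rho(T^S_\alpha)\le\rho(T^K_\beta)<1\qquad\text{for }A\in\mathcal M_n,\quad 0\le\beta_i\le\alpha_i\le1. \tag{8}$$

Statement (b) means that, from any common initial error $e$ with $Ae\ge0$, the errors satisfy $0\le T_W^ke\le T_V^ke$ at every iteration. This applies, for example, when $f\ge0$ and $x^0=0$.

**Proof.** (a)⇒(b). Fix a walk $\gamma$. Call two consecutive steps $i+1\to i\to i+1$ a *dip at $i$*. Different dips have no step in common.

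We construct the two markings on one probability space. For each dip at $i$, draw an independent variable $\xi$, uniform on $[0,1)$. Mark the falling step of the dip for $V$ if $\xi<v_{i+1,i}$, and its rising step for $W$ if $\xi<w_{i,i+1}$. Choose all other marks independently. Each marking then has the distribution required by Definition 2.2.

Only steps of the form $i+1\to i$ can be marked for $V$. By (6), every saving of the $V$-cutting is therefore a dip whose falling step is marked for $V$. Consider such a dip. By (a), its rising step $i\to i+1$ is marked for $W$. This step is leading in the $W$-cutting, because the falling step before it is not marked for $W$. So it is either discarded or begins a block $(i,i+1,l)$. No integer lies strictly between $i$ and $i+1$, so it gives a saving in both cases.

Different dips give different savings. Hence $\nu_W(\gamma)\le\nu_V(\gamma)$ by (7), and (b) follows from (4).

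(b)⇒(c) is immediate.

(c)⇒(a). Put $Z_W=A^{-1}-T_WA^{-1}$. By (4), its $(i,j)$ entry is the sum of $b(\gamma)\Pr[\nu_W(\gamma)=0]$ over the walks from $i$ to $j$. Statement (c) says that $Z_W\ge Z_V$.

Fix $i<j$, and let $b_{ij}=b_{ji}=1/2$ be the only nonzero entries of $B$. For the walk that repeats $j\to i\to j$ exactly $m$ times, $\Pr[\nu_W=0]=w_{ij}^m$ and $\Pr[\nu_V=0]=v_{ji}^m$. Thus
$$(Z_W)_{jj}=(1-w_{ij}/4)^{-1},\qquad (Z_V)_{jj}=(1-v_{ji}/4)^{-1},$$
and $v_{ji}\le w_{ij}$.

If $j\ge i+2$, choose $l$ with $i<l<j$ and also put $b_{jl}=1$. We still have $\rho(B)=1/2$. A walk from $j$ to $l$ with $b(\gamma)>0$ consists of $m$ loops $j\to i\to j$ followed by $j\to l$, and again $\Pr[\nu_V=0]=v_{ji}^m$. For $m\ge1$, the $W$-cutting puts the last step $i\to j$ into a block $(i,j)$ or $(i,j,l)$, so $\nu_W\ge1$. Therefore
$$1=(Z_W)_{jl}\ge(Z_V)_{jl}=(1-v_{ji}/4)^{-1},$$
and $v_{ji}=0$. This proves (a).

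Finally, $A^{-1}\ge I$, so (b) gives $0\le T_W^k\le T_V^kA^{-1}$. Taking $k$th roots of norms and letting $k\to\infty$ yields $\rho(T_W)\le\rho(T_V)$. □

**Theorem 3.2.** *Let $A$ be a complex H-matrix with unit diagonal, let $u>0$ satisfy $\langle A\rangle u>0$, and let $0\le\beta_i\le\alpha_i\le1$. Then*
$$|T^S_\alpha(A)^k|\,u\le T^K_\beta(\langle A\rangle)^ku\qquad(k\ge1),$$
*and*
$$\max_{C\in\Omega(A)}\rho(T^S_\alpha(C))\le\max_{C\in\Omega(A)}\rho(T^K_\beta(C))<1.$$

**Proof.** Let $F$ be any weight matrix and $C\in\Omega(A)$. By (3), $|J_F(C)|\le J_F(\langle A\rangle)$. The Neumann series for $M_F(C)^{-1}$ therefore converges, and $|T_F(C)|\le T_F(\langle A\rangle)$. Since $\langle A\rangle\in\Omega(A)$, both maxima are attained at $\langle A\rangle$, and (8) gives the second assertion. For the first, apply Theorem 3.1(b) to $\langle A\rangle$ and multiply on the right by the positive vector $\langle A\rangle u$. □

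From now on, put $d_i=a_{i,i+1}a_{i+1,i}$. The two theorems of [3] together assume that all $d_i\ne0$. The next result shows that (8) is then strict if $n\ge3$ and the parameters are positive.

**Theorem 3.3.** *Let $A\in\mathcal M_n$ be irreducible and let $0\le\beta_i\le\alpha_i\le1$. If $\beta_p\beta_{p+1}d_pd_{p+1}\ne0$ for some $p$, then $\rho(T^S_\alpha)<\rho(T^K_\beta)$.*

**Proof.** Let $W$ and $V$ be the weight matrices of $S_\alpha$ and $K_\beta$. Repeat the closed walk $(p,p+1,p+2,p+1,p)$ exactly $k$ times. Its $k$ steps $p+1\to p+2$ lie in no dip, so $\nu_V\ge k$. By (4), $(T_V^kA^{-1})_{pp}\ge(d_pd_{p+1})^k$. Hence $\rho(T_V)>0$, and we may put $z_0=1/\rho(T_V)>1$.

Let $z\ge1$. Give each falling step of a walk the factor $1$, the rising step of each dip at $i$ the factor $g_{\beta_i}$, and every other rising step the factor $z$. Let $x(\gamma)$ be the product of these factors. As in Theorem 3.1, every dip whose rising step is marked for $W$ yields a saving. These marks are independent and $g_{\alpha_i}\le g_{\beta_i}$, so
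$$\mathbb E\,z^{\nu_W(\gamma)}\le x(\gamma). \tag{9}$$

Define $y(\gamma)$ in the same way, except that the last step of each segment
$$p+1\to p+2\to p+1\to p\to p+1 \tag{10}$$
receives the factor $g_\theta$, where $\theta=\beta_p(1-\beta_{p+1})<\beta_p$. In the $V$-cutting, the second step of (10) is leading. So the dip at the end of (10) can save only if the second step is unmarked and the third is marked, an event of probability $\theta$. Any other dip can save only if its falling step is marked. For different dips these events involve disjoint sets of steps, and are independent. Hence
$$y(\gamma)\le\mathbb E\,z^{\nu_V(\gamma)}. \tag{11}$$

Let $X(z)$ be the matrix indexed by the three-step walks with $b(\gamma)>0$, defined as follows. Its entry from $(i_0,\ldots,i_3)$ to $(i_1,\ldots,i_4)$ is $b_{i_3i_4}$ times the $x$-factor of the last step of $(i_0,\ldots,i_4)$, and all other entries are zero. Define $Y(z)$ likewise from the $y$-factors. Both matrices are irreducible because $A$ is. For $z>1$ we have $X(z)\le Y(z)$, with strict inequality in the entry given by (10).

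Apart from finitely many terms, $\sum_\gamma b(\gamma)x(\gamma)$ equals $\sum_m\sigma^{\mathrm T}X(z)^m\mathbf 1$ for a positive vector $\sigma$. It is therefore finite exactly when $\rho(X(z))<1$. The same holds for $y$ and $Y$.

By (5) and (11), $\rho(Y(z))<1$ for $1\le z<z_0$. Continuity and Lemma 2.1 give
$$\rho(X(z_0))<\rho(Y(z_0))\le1.$$
Now (9) and (5) imply $z_0\rho(T_W)<1$, which is the assertion. □

We next ask whether other pairs become comparable when only spectral radii are considered. For weight matrices $F$ and $G$, write $F\succeq G$ if $\rho(T_F)\le\rho(T_G)$ for all $A\in\mathcal M_n$.

**Theorem 3.4.** *Let $n\ge3$.*

(i) *$W\succeq W^{\mathrm T}$ if and only if $W$ vanishes outside the first superdiagonal.*

(ii) *$W^{\mathrm T}\succeq W$ if and only if $W$ vanishes outside the position $(1,n)$.*

(iii) *If $n\ge4$ and $v_{n-1,1}=v_{n1}=0$, then $W\succeq V$ if and only if statement* (a) *of Theorem 3.1 holds.*

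**Proof.** If $B$ vanishes outside a principal submatrix, then $\Delta_W$ and $\Delta_V$ can be computed from that submatrix.

Take $i<l<j$ and call one of these indices the *centre*. Join it to the other two in both directions by entries $1/2$ of $B$, and let all other entries be zero. Then $\rho(B)=1/\sqrt2$. Put
$$D_0=1-\tfrac14(g_s+g_t),\qquad D_1=D_0-\tfrac1{16}s(z-1)g_t.$$
Expanding the determinants of order three gives the following table.

| centre | $(s,t)$ | $\Delta_W$ | $\Delta_{W^{\mathrm T}}$ |
|---|---|---|---|
| $j$ | $(w_{ij},w_{lj})$ | $D_1$ | $D_0$ |
| $i$ | $(w_{il},w_{ij})$ | $D_0$ | $D_1$ |
| $l$, provided $w_{il}=0$ | $(w_{lj},0)$ | $D_0$ | $D_1$ |

For example, the two determinants in the first row are
$$\begin{vmatrix}1-\frac s4&-\frac{zs}4&-\frac{z(1-s)}2\\[2pt]-\frac t4&1-\frac t4&-\frac{z(1-t)}2\\[2pt]-\frac12&-\frac12&1\end{vmatrix},\qquad \begin{vmatrix}1&0&-\frac z2\\[2pt]0&1&-\frac z2\\[2pt]-\frac{1-s}2&-\frac{1-t}2&1-\frac{s+t}4\end{vmatrix}.$$
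If $s>0$, then $D_1<D_0$ for $z>1$. By Lemma 2.3, the method with determinant $D_1$ then has the strictly larger spectral radius.

(i) Sufficiency follows from Theorem 3.1, and necessity from the first row of the table.

(ii) Suppose $W^{\mathrm T}\succeq W$. The second row, with $j=n$, shows that $W$ vanishes outside its last column. The third row, with $i=1$ and $j=n$, then gives $w_{ln}=0$ for $l>1$.

Conversely, let $W$ vanish outside $(1,n)$. In each segment $1\to n\to1$ of a walk, use the same mark for the first step under $W$ and for the second step under $W^{\mathrm T}$. A saving for $W$ is either a block $(1,n,1)$ or a discarded last step. In the first case the step $n\to1$ is marked and leading for $W^{\mathrm T}$, and by (6) it gives a saving unless it is the last step. Thus $\nu_{W^{\mathrm T}}\le\nu_W+1$. By (4), $T_{W^{\mathrm T}}^{k+1}A^{-1}\le T_W^kA^{-1}$ for all $k$, and so $W^{\mathrm T}\succeq W$.

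(iii) Only necessity remains. Suppose $W\succeq V$. If $b_{ij}=b_{ji}=1/2$ are the only nonzero entries, with $i<j$, then $\Delta_W=1-g_{w_{ij}}/4$ and $\Delta_V=1-g_{v_{ji}}/4$. Lemma 2.3 gives $v_{ji}\le w_{ij}$.

Now let $i<l<j$, put $w=w_{ij}$ and $v=v_{ji}$, and suppose that $v>0$. Assume that there is an index $h$ with
$$h<i,\qquad\text{or}\qquad h>j\ \text{ and }\ v_{hj}=0. \tag{12}$$
Let the nonzero entries of $B$ be
$$b_{ij}=b_{lh}=b_{hj}=1,\qquad b_{ji}=\varepsilon=\frac v4,\qquad b_{jl}=\tau=\frac{1-\varepsilon(2-v)}2.$$
Then $\det(I-\zeta B)=1-\varepsilon\zeta^2-\tau\zeta^3$ and $\varepsilon+\tau<1$, so $A\in\mathcal M_n$.

In both cases of (12), rows $i,l,h$ of $(M_V-zN_V)x=0$ give $x_i=x_l=zx_j$, and row $j$ becomes $x_j=(\varepsilon g_v+\tau z)x_j$. In $(M_W-zN_W)x=0$, eliminating $x_j$ and $x_h$ leaves
$$x_i=\varepsilon g_wx_i+\tau zx_l,\qquad x_l=\varepsilon zx_i+\tau zx_l.$$
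All pivots in these eliminations equal one. Therefore
$$\Delta_V=1-\varepsilon g_v-\tau z,\qquad \Delta_W=(1-\varepsilon g_w)(1-\tau z)-\varepsilon\tau z^2.$$
We find $\Delta_V(2)=0$ and $\Delta_W(2)=\varepsilon\big(\varepsilon w(2-v)-v\big)<0$. Since $\Delta_V$ has degree one, Lemma 2.3 gives $\rho(T_W)>1/2=\rho(T_V)$, a contradiction.

Taking $h=1$ shows that $v_{ji}=0$ whenever $i>1$ and $j\ge i+2$. If $i=1$ and $3\le j\le n-2$, we now know that $v_{nj}=0$, so $h=n$ satisfies (12) and $v_{j1}=0$. The two remaining entries vanish by hypothesis. □

For tridiagonal matrices and unit parameters the advantage can be computed exactly, without any assumption on signs.

**Theorem 3.5.** *Let $A$ be a complex tridiagonal matrix with unit diagonal and $d_i\ne1$ for all $i$. Then*
$$\det(I-zT^K_1)=\det(I-z^2T^S_1).$$
*In particular, $\rho(T^S_1)=\rho(T^K_1)^2$.*

**Proof.** Here $S_1=U$ and $K_1=L$, and the matrices $UL$ and $LU$ are diagonal. The two splittings are
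$$(I+U)A=(I-L-UL)-U^2,\qquad (I+L)A=(I-L^2-LU)-U.$$
Both lower triangular parts have determinant $\prod_i(1-d_i)\ne0$. It suffices to prove
$$\det(I-L^2-LU-zU)=\det(I-L-UL-z^2U^2). \tag{13}$$
This is a polynomial identity, so we may assume that $z$ and all $d_i$ are nonzero. A complex diagonal similarity, which changes neither side, then makes $L=U^{\mathrm T}$.

The matrix $C=zI+L$ is nonsingular and commutes with $L$. Conjugating by $C$ and then transposing, we obtain
$$\det(I-L^2-CU)=\det(I-L^2-UC)=\det(I-U^2-zL-UL).$$
The first determinant is the left side of (13). A similarity by $\operatorname{diag}(z,z^2,\ldots,z^n)$ replaces $U$ by $zU$ and $L$ by $z^{-1}L$, and turns the last determinant into the right side. □

The theorems of [3] also allow parameters larger than one. They prove convergence through a bound of the form $\rho(M^{-1}N)\le\rho(\langle M\rangle^{-1}|N|)$, where $\langle M\rangle$ has diagonal entries $|m_{ii}|$ and off-diagonal entries $-|m_{ij}|$. In that range a comparison persists for this bound, but not in general for the spectral radius itself.

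**Theorem 3.6.** (i) *Let $A\in\mathcal M_n$, $\beta_i\ge0$ and $\beta_id_i<1$ for all $i$, and let $(I+K_\beta)A=M-N$ be the splitting in (2). Then*
$$\rho(T^S_1)\le\rho(\langle M\rangle^{-1}|N|).$$
*If in addition $A$ is tridiagonal and all $\beta_i\ge1$, then $\rho(T^S_1)\le\rho(T^K_\beta)^2$.*

(ii) *For every $t>1$ and $n\ge5$ there are matrices $A\in\mathcal M_n$, arbitrarily close to $I$, with $\rho(T^K_t)=0<\rho(T^S_t)$.*

**Proof.** (i) Put $J_\beta=I-(I+K_\beta)A$, $E=I-M$ and $\bar\beta_i=\min\{\beta_i,1\}$. Row $i+1$ of $J_\beta$ has the entry $(1-\beta_i)b_{i+1,i}$ in column $i$, and $b_{i+1,l}+\beta_ib_{i+1,i}b_{il}$ in each other column $l$. Hence $|J_\beta|\ge J_{\bar\beta}\ge0$. Since $0\le\beta_id_i<1$, we have $\langle M\rangle=I-|E|$ and $\rho(|E|)<1$. Thus
$$\langle M\rangle^{-1}|N|=\sum_m|E|^m|N|\ge T^K_{\bar\beta},$$
and (8) gives the first assertion.

In the tridiagonal case with all $\beta_i\ge1$, let $\Sigma=\operatorname{diag}((-1)^i)$. Then $\Sigma M\Sigma=\langle M\rangle$ and $\Sigma N\Sigma=-|N|$. So $\rho(T^K_\beta)=\rho(\langle M\rangle^{-1}|N|)\ge\rho(T^K_1)$, and Theorem 3.5 applies.

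(ii) For $0<c<1/t$, put $q=2(1-tc)(t-1)c$ and $r=(t-1)^2c^2$. Let the nonzero entries of $B$ be
$$b_{12}=b_{21}=b_{45}=b_{54}=\sqrt c,\qquad b_{25}=b_{52}=\sqrt q,\qquad b_{23}=b_{35}=r^{1/2}q^{-1/4}.$$
They all tend to zero with $c$, so $A\in\mathcal M_n$ for small $c$. Let $\Delta^K$ and $\Delta^S$ denote $\det(M-zN)$ for the two preconditioners. Expanding these determinants of order five gives
$$\Delta^K(z)=(1-cg_t)^2-qz-rz^2,\qquad \Delta^S(z)=\Delta^K(z)+rt(1-tc)z(z-1).$$
Since $1-cg_t=(1-tc)+(t-1)cz$, the polynomial $\Delta^K$ is the nonzero constant $(1-tc)^2$. The polynomial $\Delta^S$ is nonzero at $0$ and is not constant. Hence both iteration matrices exist, and only $T^K_t$ is nilpotent. □

**Remark 3.1.** The inequality $\rho(T^K_t)<\rho(T^S_t)$ in Theorem 3.6(ii) survives a small perturbation within $\mathcal M_n$ that makes all $d_i$ nonzero. The parameter bounds of [3], computed with the vector of ones, tend to infinity as $A\to I$. So the reversal occurs inside the parameter range of [3].

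**Remark 3.2.** The advantage in (8) can far exceed the factor two of Theorem 3.5. Let $n=2m\ge6$, and let $B\ge0$ be supported on the cycle
$$2m-1\to2m\to2m-3\to2m-2\to\cdots\to1\to2\to2m-1,$$
with the product of its entries equal to $\mu\in(0,1)$. Each circuit has $m+1$ rising steps. Here $K_\beta=0$, whereas $S_1$ gives $m$ savings per circuit. By (5), $\rho(T^S_1)=\mu=\rho(T^K_\beta)^{m+1}$ for every $\beta$.

**Remark 3.3.** Neither condition on $V$ in Theorem 3.4(iii) can be dropped. Let $w_{ij}=1$ for all $i<j$. Let the nonzero weights of $V$ be either $v_{n1}=1$, or $v_{n-1,1}=v_{n,n-1}=1$. A saving for $V$ that does not begin the walk is then either a dip at $n-1$, or starts with a step to $1$ that follows a maximal run of rising steps. That dip or run yields a saving for $W$, so $\nu_W\le\nu_V+1$. Hence $W\succeq V$, although (a) fails.

When $v_{n1}$ or $v_{n-1,1}$ is nonzero and $V\ne W^{\mathrm T}$, we have not classified the relation $W\succeq V$. The iteration-by-iteration classification in Theorem 3.1 has no such exception.
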